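# Multiple Equilibria, Cycles and Chaos in Proportional-Fair Sharing with Finite Buffers

Claude

*Autonomous unpublished manuscript*

## Abstract

Proportional-fair sharing gives each time slot to the user whose current rate is largest relative to its average throughput. Kushner and Whiting proved that, when all users always have data, the throughputs follow a mean ODE with a single, globally attracting, optimal equilibrium. They stated the same conclusions for random arrivals to finite buffers. We show that this extension is false, and that the mean ODE can have essentially any behavior. Under their hypotheses, with rates correlated in time and among users, the mean rate function can approximate any smooth nonnegative function of the ratios of the scheduling weights. Thus two users can have any finite number of stable equilibria, three a stable cycle, and four a strange attractor. That construction uses their convention of crediting a whole slot to a user who cannot fill it. For the version of the algorithm in which every average is discounted in every slot, neither this convention nor correlation is needed. With arrivals and rates independent across users and slots, and all rates arbitrarily close to one constant, the mean ODE can approximate any smooth flow on a compact manifold, on an attracting invariant copy of that manifold. Here the number of users is large and the copy is small.

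## 1 Introduction: The Algorithm with Finite Buffers

A base station serves $N$ users, one in each time slot. User $i$ has a buffer of size $B_i$, whose content at time $n$ is $Q_{i,n}$. In slot $n+1$ its channel can carry $r_{i,n+1}$ units of data, and $A_{i,n+1}$ new units arrive. The scheduler keeps a throughput estimate $\theta_{i,n}\ge 0$. For a constant $d>0$, which may be arbitrarily small, proportional-fair sharing (PFS) selects

$$\arg\max_{i:\,Q_{i,n}>0}\ r_{i,n+1}/(d+\theta_{i,n}).\tag{1.1}$$

Let $I_{i,n+1}$ indicate that $i$ is selected. Then

$$Q_{i,n+1}=\min\{B_i,\ (Q_{i,n}-r_{i,n+1}I_{i,n+1})^+ +A_{i,n+1}\}.\tag{1.2}$$

For a small step size $\epsilon$, we consider three ways of updating the estimates:

$$\theta_{i,n+1}=\theta_{i,n}+\epsilon\,[r_{i,n+1}I_{i,n+1}-\theta_{i,n}]\,I_{\{Q_{i,n}>0\}},\tag{1.3}$$

$$\theta_{i,n+1}=\theta_{i,n}+\epsilon\,[r_{i,n+1}I_{i,n+1}-\theta_{i,n}],\tag{1.4}$$

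$$\theta_{i,n+1}=\theta_{i,n}+\epsilon\,[\min\{r_{i,n+1},Q_{i,n}\}I_{i,n+1}-\theta_{i,n}].\tag{1.5}$$

The first is the recursion of Kushner and Whiting [9, Section 6]. The second is the one whose mean ODE is the equation considered there. The third counts only the data that is delivered.

**Earlier work.** With infinite backlogs the three recursions coincide, and the behavior is well understood. In [9] the mean ODE is shown to be monotone and to have a globally attracting equilibrium, which maximizes $U(\theta)=\sum_i\log(d+\theta_i)$. Agrawal and Subramanian [1] and Stolyar [14] proved asymptotic optimality for broad classes of gradient schedulers with backlogged users.

Theorem 6.1 of [9] asserts that uniqueness, global convergence and optimality carry over to (1.1)–(1.3). The argument given is that the relevant properties of the mean ODE are unchanged. But a decision now affects which users can compete in later slots, and we will see that this destroys those properties.

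The closest negative result known to us is that of Andrews [4], who showed that under PFS an unbounded queue can grow forever at a load that another scheduler could carry. Approximations to the throughput under bursty traffic are developed in [10]. We know of no published counterexample to the finite-buffer theorem.

**The results.** One might hope to keep part of that theorem, such as convergence to some equilibrium, or uniqueness for independent channels. Theorem 2.2 shows that, under its hypotheses, the mean rate function is essentially unrestricted. Theorem 2.3 shows that (1.4) and (1.5) can approximate any flow on a compact manifold, even with independent inputs and almost no fading. A two-user example shows that uniqueness and optimality also fail for (1.3) with independent inputs.

Results of this kind go back to Smale's theorem on competing species [13]; see [3] for learning in games. The use of a neural network to realize a prescribed flow comes from [6, 15]. The main work here is to obtain such a network from independent queues that interact only by competing for slots.

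Section 2 gives the assumptions, the theorems and the example. Theorem 2.2 is proved in Section 3. Section 4 constructs the network, Section 5 obtains its weights from a queueing model, and Section 6 completes the proof of Theorem 2.3.

## 2 Assumptions and Nonconvergence Theorems

**Definitions.** Put $y_i=d+\theta_i$ and $x=(\log(y_i/y_N))_{i<N}\in\mathbb R^{N-1}$. The rule (1.1) depends on $\theta$ only through $x$. The *fixed-$\theta$ process* is (1.2) with a constant $\theta$ used in (1.1). For this process, let $\bar h_i$, $\bar g_i$ and $\bar p_i$ be the long-run averages of $r_iI_i$, $\min\{r_i,Q_i\}I_i$ and $I_{\{Q_i>0\}}$. We regard them as functions of either $\theta$ or $x$.

A compact invariant $C^1$ manifold $M'$ of a $C^1$ vector field $G$ is *normally attracting* if there are $\alpha>\alpha'\ge0$ with the following property. The linearized flow is $O(e^{-\alpha t})$ on the normal bundle for $t\ge0$, and $O(e^{\alpha'|t|})$ on the tangent bundle for all $t$. We use the persistence theorem [5, 7]: such a manifold attracts a neighborhood of itself, and every field sufficiently $C^1$-close to $G$ near $M'$ has a normally attracting manifold $C^1$-close to $M'$, with nearly the same $\alpha$ and $\alpha'$.

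Let $X$ be a smooth vector field on a compact manifold $M$ without boundary. We say that $G$ *reproduces $X$ within $\delta$* if:

- $G$ has a normally attracting manifold $M'$;
- some smooth map from a neighborhood of $M'$ to $M$ restricts to a diffeomorphism of $M'$ onto $M$;
- this map carries a positive constant multiple of $G|_{M'}$ to a field at $C^1$ distance less than $\delta$ from $X$.

By persistence, this property is $C^1$-open in $G$.

**Assumptions.** A system is called *admissible* if it satisfies the following conditions.

**A2.0.** *The $A_{i,n}$ are mutually independent, independent of the rates, and identically distributed in $n$. Also, $P\{A_{i,n}\ge B_i\}>0$.*

**A2.1.** *The rates are bounded. Slots are grouped into independent, identically distributed frames of a fixed length, each with a random label. Given the label, the rates in a frame are mutually independent. Each is then either identically zero or has a logarithm with a continuous density, and these densities are uniformly bounded.*

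**A2.2.** *There is $h_0>0$ such that $\bar h_i(\theta)\ge h_0$ whenever $\theta_i$ is sufficiently small.*

An admissible system has *independent inputs* if the $r_{i,n}$ are mutually independent, identically distributed in $n$, and have smooth densities with compact support in $(0,\infty)$.

**Comments on the assumptions.** Conditions (A6.1)–(A6.3) of [9] consist of (A2.2) and three further requirements. The function $\bar h$ must be Lipschitz. Conditional time averages of the fixed-$\theta$ process must converge to it uniformly. Finally, over a fixed number of slots, the conditional mean credits must be uniformly insensitive to small changes in $\theta$. The next theorem verifies these, so every admissible system is covered by Theorem 6.1 of [9]. Systems with independent inputs belong to the example used there to illustrate the conditions.

**Theorem 2.1.** *Assume* (A2.0) *and* (A2.1). *Then $\bar h,\bar g,\bar p$ exist and are $C^1$ with bounded derivatives, and the three requirements above hold. Fix $\theta_0$ and let $\epsilon\to0$. For* (1.3), (1.4) *and* (1.5), *respectively, $\theta_{[t/\epsilon]}$ converges in probability, uniformly on bounded time intervals, to the solution of*

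$$\dot\theta_i=\bar h_i(\theta)-\bar p_i(\theta)\theta_i,\tag{2.1}$$

$$\dot\theta_i=\bar h_i(\theta)-\theta_i,\tag{2.2}$$

$$\dot\theta_i=\bar g_i(\theta)-\theta_i.\tag{2.3}$$

**Proof.** This is a routine averaging argument. Given the past, the probability that the ranking of the positive $r_i/y_i$ in a given future slot varies over a $\theta$-ball of radius $\delta$ is $O(\delta)$. This gives the insensitivity.

Fix the initial contents, labels and arrivals for $l$ slots. The queue path is determined by the winners and their rates. Given these, the probability that the other nonempty users lose is a product of $C^1$ distribution functions, with arguments affine in $x$. Hence any bounded function of the winners and their rates has an expectation that is $C^1$ in $x$. By the ranking estimate, its gradient is $O(l)$.

Call a slot a *refill* if $A_i\ge B_i$ for all $i$. Refills occur independently with some probability $\gamma>0$, and they erase the previous contents. Conditioning on the last refill expresses $\bar h,\bar g,\bar p$ as series with weights $\gamma(1-\gamma)^l$, which converge in $C^1$. Coupling at the first refill after the current frame shows that conditional averages over $k$ slots differ from these limits by $O(1/k)$.

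Now divide time into blocks of $k=\lceil\epsilon^{-1/3}\rceil$ slots. With probability $1-O(\epsilon k^2)$, all decisions in a block agree with those of the fixed-$\theta$ process. The conditional mean increment is therefore $\epsilon k[G(\theta)+O(\epsilon^{1/3})]$, where $G$ is the stated field. The centered increments have total variance $O(\epsilon k)$ on a bounded time interval. The inequalities of Doob and Gronwall finish the proof. ■

**Theorem 2.2.** *Let $N\ge2$, $d>0$ and $\delta>0$. Let $H:\mathbb R^{N-1}\to[0,\infty)^N$ be smooth, and let $K\subset\mathbb R^{N-1}$ be compact. There is an admissible system with $N$ users and unit buffers such that*

$$\|\bar h_i-H_i\|_{C^1(K)}<\delta,\qquad \|\bar p_i-1\|_{C^1(K)}<\delta,\qquad i\le N.$$

**Consequences.** Both (2.1) and (2.2) can thus be made $C^1$-close to $\dot\theta=H(x)-\theta$ on any compact set. Choose finitely many positive vectors $\theta^{(l)}$ with distinct values of $x$, and let $H=\theta^{(l)}$ near $x(\theta^{(l)})$. There is then an asymptotically stable equilibrium near each $\theta^{(l)}$. In particular, with two users the values of $U$ at two stable equilibria can be arbitrarily far apart.

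Next let $F$ be any smooth field on $\mathbb R^{N-1}$. Near $K$, take $H_N=Y-d$ and $H_i=Ye^{x_i}(1+cF_i(x))-d$, with $c>0$ small and $Y$ large. Then $\dot\theta=H-\theta$ becomes

$$\dot x=c\,(Y/y_N)F(x),\qquad \dot y_N=Y-y_N.$$

Hyperbolic attractors persist under $C^1$ perturbation. So three users can have an attracting periodic orbit, and four can have a strange attractor, such as a suspension of Plykin's attractor [11].

For (2.2), these numbers of users are the smallest possible. Indeed,

$$y_N\dot x_i=e^{-x_i}(\bar h_i(x)+d)-(\bar h_N(x)+d),$$

so after a change of time $x$ solves an autonomous equation in $\mathbb R^{N-1}$. For $N=2$ every path converges, and for $N=3$ the motion of $x$ is planar.

The proof of Theorem 2.2 uses correlated channels and partly filled slots. The next theorem needs neither.

**Theorem 2.3.** *Let $X$ be a smooth vector field on a compact manifold $M$ without boundary, and let $d>0$ and $\delta>0$. Choose either* (1.4) *or* (1.5). *For some $N$, there is an admissible system with independent inputs and all rates in $[1,1+\delta]$ whose mean ODE reproduces $X$ within $\delta$.*

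Taking $M$ finite gives any number of stable equilibria. A circle gives an attracting periodic orbit. The geodesic flow of a compact hyperbolic surface is structurally stable, and so gives a chaotic attractor.

**A two-user example.** For (1.3), a counterexample with independent inputs can be checked by hand. Let $d\le1$ and $B_1=B_2=1/2$. In each slot, arrivals fill buffer 1 with probability $1/5$ and buffer 2 with probability one. Otherwise nothing arrives. The rate of user 1 is $4040$ with probability $1/4$ and is $1$ otherwise. That of user 2 is $2240$ or $1$, with equal probability. Multiply each rate by an independent factor with mean one and a smooth density supported in $[0.99,1.01]$.

Near the points found below, a high rate beats a low one, and user 1 wins when both are high. If a nonempty user 1 is selected with probability $a$, then $\bar p_1=1/(1+4a)$. An equilibrium of (2.1) satisfies $\theta=(\bar h_1/\bar p_1,\bar h_2)$. There are two cases.

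| Winner when both rates are low | $a$ | $\bar p_1$ | $\bar h_1/\bar p_1$ | $\bar h_2$ |
|---|---|---|---|---|
| user 2 | $1/4$ | $1/2$ | $1010$ | $980+7/16$ |
| user 1 | $5/8$ | $2/7$ | $1010+3/8$ | $1040+5/14$ |

In each row, the loser's $y_i$ exceeds the winner's by a factor greater than $1.029>1.01/0.99$. So the assumed ranking holds throughout a neighborhood of the resulting point. There $\bar h$ and $\bar p$ are constant, and the point is asymptotically stable. The second equilibrium exceeds the first in both coordinates.

## 3 Correlated Channels: Proof of Theorem 2.2

The idea is to make the queues test whether $x$ is near a randomly chosen point, and to give one user a large credit if it is.

We may suppose that $H$ has compact support and that $Z=\sum_k\int H_k>0$. The label of a frame is a pair $(k,c)$, with $k\le N$ and $c\in\mathbb R^{N-1}$, drawn with density $H_k(c)/Z$. Put $c_N=0$ and $a_i=\kappa e^{c_i}$, where the constant $\kappa>0$ makes $a_i\le1/3$ for all labels.

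A *nominal rate* $v$ means the rate $ve^{b\zeta}$. Here $b$ is small, and each $\zeta$ is a fresh independent variable with a fixed smooth density supported in $[-1,1]$. Frames have length $T$. In each slot, each user receives one unit of data with probability $T^{-1/2}$.

The first $T-4N$ slots of a frame have all rates zero. The other $4N$ slots have the following nominal rates, with unspecified rates zero.

1. There are $N$ slots, in the $i$th of which user $i$ has rate $1-3a_i/2$.
2. There are $N$ slots in which every user $i$ has rate $a_i$.
3. There are $N-1$ slots in which user $k$ has rate $2$ and all others have rate $L_1\ge 2$. The constant $L_1$ is so large that $k$ ranks last for all $x$ near $K$.
4. There is one slot in which user $k$ has rate $L_2\ge2$.
5. There are $N$ slots, in the $i$th of which user $i$ has rate $2$.

Conditions (A2.0) and (A2.1) are immediate, and step 1 gives (A2.2). Step 5 empties each queue. From then until the next step 1, its content is $0$ or $1$ and depends only on the arrivals.

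Call a frame *good* if all buffers are full at the start of step 1 and nothing arrives during steps 1–5. This event does not depend on $x$ or on the rates, and its probability tends to one as $T\to\infty$.

In a good frame, step 1 leaves $3a_i/2+O(b)$ in queue $i$. For small $b$, the queue survives one service in step 2 but not two. So all queues survive step 2 exactly when each user wins once. This has probability $\Psi((x-c)/b)$, where

$$\Psi(u)=N!\prod_{i=1}^N P\{\zeta_i-u_i>\zeta_j-u_j\text{ for all }j\ne i\},\qquad u_N=0.$$

The function $\Psi$ is continuous, nonnegative and compactly supported, and $\Psi(0)>0$.

Each service in step 3 empties a queue, and $k$ ranks last. Thus $k$ is nonempty at step 4 exactly when all $N$ queues survived step 2. Choose

$$L_2=\frac{TZ}{b^{N-1}\,Ee^{b\zeta}\int\Psi}.$$

For fixed $b$, we claim that as $T\to\infty$,

$$\bar h_k(x)\longrightarrow\frac{\int H_k(c)\,\Psi((x-c)/b)\,dc}{b^{N-1}\int\Psi}\qquad\text{in }C^1(K).\tag{3.1}$$

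Step 4 in good frames gives the right side. For the other contributions, apply the gradient bound in the proof of Theorem 2.1 to the $4N$ active slots; that bound does not depend on $T$. Step 4 in the remaining frames contributes $O(P\{\text{not good}\})$ in $C^1$, and the other steps contribute $O(1/T)$. This proves (3.1).

In the same way, the active slots contribute $O(1/T)$ to $1-\bar p_i$ in $C^1$. The silent slots contribute a constant of order $T^{-1/2}$. Finally, the right side of (3.1) tends to $H_k$ in $C^1$ as $b\to0$. Take $b$ small and then $T$ large. ■

## 4 A Network That Reproduces the Flow

Let $\zeta,\zeta'$ be independent, with the density used in Section 3, and put $\sigma(z)=P\{\zeta-\zeta'<z\}-1/2$. This function is smooth and bounded, with $\sigma(0)=0$ and $\sigma'(0)>0$. By a *sigmoid* we mean a function

$$z\mapsto K[\sigma(z/\lambda+\mu)-\sigma(\mu)],\qquad K,\lambda>0,\ \mu\in\mathbb R.\tag{4.1}$$

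A vector of sigmoids acts coordinatewise. From now on, $m$ and $n$ denote dimensions.

**Lemma 4.1.** *There are an $n\times m$ matrix $\Gamma$, an $m\times n$ matrix $\Lambda$ and a vector of sigmoids $\varphi$ such that*

$$\dot z=-z+\begin{pmatrix}0&\Lambda\\ \Gamma&0\end{pmatrix}\varphi(z)\tag{4.2}$$

*reproduces $X$ within $\delta$, with $\alpha'<1$.*

We will use two ways of enlarging a system that reproduces $X$ with $\alpha'<1$.

**(E1)** Make it the restriction of a larger system to an invariant submanifold, transverse to which the linearized flow is $O(e^{-t})$.

**(E2)** Append variables satisfying $\dot\xi=-\xi+\psi(z)$, with $\psi$ smooth. The new manifold is the graph over $M'$ of $\int_0^\infty e^{-t}\psi(z(-t))\,dt$, which is $C^1$ because $\alpha'<1$.

In both cases the normal linearized flow is block triangular, and its new diagonal block is $O(e^{-t})$. So the enlarged system reproduces $X$ with the same $\delta$ and $\alpha'$.

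**Proof of Lemma 4.1.** Embed $M$ in $\mathbb R^m\setminus\{0\}$, and let $\Pi$ be the nearest-point projection onto $M$. Near $M$, put $F(w)=X(\Pi w)-k(w-\Pi w)$. For large $k$, the manifold $M$ is normally attracting for $F$. Extend $F$ smoothly, with compact support and $F(0)=0$. For small $\beta>0$, consider

$$\dot u=-u+G(w),\qquad \dot w=-w+u,\qquad G(w)=w+2\beta F(w)+\beta^2DF(w)F(w).\tag{4.3}$$

With $e=u-w-\beta F(w)$, direct calculation gives

$$\dot w=\beta F(w)+e,\qquad \dot e=-(2I+\beta DF(w))e.$$

By (E1), the system (4.3) reproduces $X$, with $\alpha'=O(\beta)<1$.

Hornik's theorem [8] states that, for a bounded nonconstant $C^1$ function $\sigma$, linear combinations of the functions $\sigma(a\cdot w+\mu)$ are dense in $C^1$ on compact sets. Since $G(0)=0$, we may subtract the value of an approximant at zero. By openness, we can therefore replace $G(w)$ by $\Lambda\varphi^{(2)}(\Gamma w)$, with $\varphi^{(2)}$ a vector of sigmoids. By adding rows to $\Gamma$ and zero columns to $\Lambda$, we can suppose that $\Gamma$ is injective.

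The resulting system is the restriction of

$$\dot u=-u+\Lambda\varphi^{(2)}(v),\qquad \dot v=-v+\Gamma u$$

to the invariant subspace $v\in\operatorname{range}\Gamma$, so (E1) applies again. Finally, in the term $\Gamma u$, replace each $u_j$ by the sigmoid $\lambda\sigma(u_j/\lambda)/\sigma'(0)$. As $\lambda\to\infty$, this tends to $u_j$ in $C^1$ on compact sets. We obtain (4.2) with $z=(u,v)$. ■

## 5 A Packet Model with Prescribed Responses

Each coordinate of (4.2) will be a multiple of the difference between the throughputs of a pair of users. That difference controls which member of the pair wins when their rates are nearly equal.

The difficulty is the upper left zero block in (4.2). Winning more often must affect other users while leaving the winner's own throughput almost unchanged. We arrange this by letting certain pairs compete only in periods when their buffers hardly ever overflow, and lose data in other periods.

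**The users.** There are $m$ *visible* pairs $j\pm$, $n$ *hidden* pairs $i\pm$, one *blocker*, and enough *background* users to bring the total to $N$. Put $\rho=1/N$. The letter $k$ denotes a pair of either kind. Each user $a$ has a parameter $\omega_a\in[1/2,3/2]$, except that $\omega_a=1$ for the last background user. Let $\Omega$ be the resulting box.

| User | Buffer | Packets arriving in a slot |
|---|---|---|
| visible | $8$ | Poisson, with mean $\omega_a\rho$ |
| hidden | $1$ | Poisson, with mean $1$ |
| blocker | $L$ | $L$ with probability $\omega_a\rho/L$, otherwise none |
| background | $1$ | exactly one |

**The ladder.** In each slot, every user independently picks a rung of a finite ladder. The nonempty user on the highest rung sends one packet. Each rung belongs to one user, except that each pair $k$ shares a *tie rung*. If both members pick it, then $k+$ ranks higher with probability $q_k$. From the top down, the ladder is as follows.

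1. The *upper band* contains the tie rungs of the hidden pairs and an *upper cell* for each $(i,j)$. The cell consists of four consecutive rungs, belonging to $i+,j+,i-,j-$ in descending order. If $\Lambda_{ji}<0$, interchange $j+$ and $j-$.
2. Next is the blocker's only rung.
3. Each hidden user then has a *private* rung.
4. The *lower band* contains the tie rungs of the visible pairs and a *lower cell* for each $(i,j)$, in the order $j+,i+,j-,i-$. If $\Gamma_{ij}<0$, interchange $i+$ and $i-$.
5. Each background user then has one rung, in numerical order.
6. At the bottom, each hidden or background user has an *off* rung. A user who picks any other rung is *on*.

A member of visible pair $j$ picks each of its $n$ upper rungs with probability $\rho^2/n$. It picks each of its $n+1$ lower rungs, including the tie rung, with probability $(1-\rho^2)/(n+1)$.

A member $a$ of hidden pair $i$ picks its tie rung with probability $c\rho$. It picks its rungs in the upper and lower cells $(i,j)$ with probabilities $c\rho|\Lambda_{ji}|$ and $c\rho|\Gamma_{ij}|$. The constant $c>0$ makes the sum of all these probabilities at most $\rho/2$. The private rung brings its total probability of being on to $\omega_a\rho$.

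Background user $a$ is on with probability $\omega_a/\sum_{b\ge a}\omega_b$, where the sum is over background users. It is then the highest background user with probability proportional to $\omega_a$. The last one is always on, so nobody is served while off.

**The shares.** Let $s_a(q,\omega)$ be the stationary fraction of slots given to user $a$. The queues form a finite Markov chain with one closed class, so $s$ is smooth. Call $\omega$ *balanced* if all shares are equal at $q=\frac12$, meaning that every $q_k$ is $1/2$. Define pair differences by $(\mathcal Ds)_k=s_{k+}-s_{k-}$, with the visible pairs listed first.

For a positive vector $s$, define $\Phi_a(s)$ as follows. If $a$ is a background user, divide $s_a$ by the entry of the last background user. Otherwise, divide it by the mean of the background entries. Then all $\Phi_a(s)$ equal one exactly when all entries of $s$ are equal.

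**Lemma 5.1.** *Given $\Gamma,\Lambda$ and $\delta_1>0$, there are $N$, $L$ and positive diagonal matrices $D_1,D_2$ such that, at $q=\frac12$:*

(a) *$|\Phi_a(s)-\omega_a|\le1/4$ for every $a$ and every $\omega\in\Omega$;*

(b) *for every balanced $\omega$,*

$$\left\|D_1\,\mathcal D\,\frac{\partial s}{\partial q}\,D_2-\begin{pmatrix}0&\Lambda\\ \Gamma&0\end{pmatrix}\right\|<\delta_1.$$

**Proof.** Consider two chains for the visible and hidden queues. In the *day* chain the blocker is always empty, and in the *night* chain it is never empty. Their transition matrices, stationary laws and shares are $P^0,\pi^0,s^0$ and $P^1,\pi^1,s^1$, respectively. Their common state space does not depend on $N$ or $L$.

**Step 1: A large blocker buffer.** Fix $N$. Let $\chi$ be the blocker's share in the night chain, and let $\beta/L$ be its arrival probability. We show that, as $L\to\infty$,

$$s\longrightarrow s^\infty=(1-\nu)s^0+\nu s^1,\qquad \nu=1-e^{-\beta/\chi},\tag{5.1}$$

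together with the first $q$-derivatives at $q=\frac12$, uniformly on $\Omega$.

Write $P^1=P'+P''$, where $P''$ contains the transitions in which the blocker is served. Put $z=1-\beta/L$, $R=(I-zP')^{-1}$ and $Z=zRP''$. Let $\pi$ be the stationary law of the visible and hidden queues in the full model. Split it as $\pi_{\rm night}+\pi_{\rm day}$, according to whether the blocker has data. Conditioning on the blocker's last arrival gives

$$\pi_{\rm night}=\pi\,(1-z)\sum_{l<L}Z^lR,\qquad \pi_{\rm day}=\pi\,(1-z)Z^L(I-zP^0)^{-1}.\tag{5.2}$$

At $z=1$, the matrix $Z$ is stochastic. Its invariant row is $\varpi=\pi^1P''/\chi$, and $\varpi R=\pi^1/\chi$. Both $Z$ and $P^0$ have a positive column, namely that of the state with all buffers full. So each has the simple eigenvalue $1$, with the rest of its spectrum inside the unit disc. This spectral gap persists in a complex neighborhood of $q=\frac12$, uniformly on $\Omega$.

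At $z=1$ we also have $\partial_zZ=RZ$. Hence the leading eigenvalue of $Z$ is $1-(1-z)/\chi+O((1-z)^2)$. It follows that the matrices multiplying $\pi$ in (5.2) converge to $\nu\mathbf 1\pi^1$ and $(1-\nu)\mathbf 1\pi^0$, uniformly in that neighborhood. The sum of the limits has rank one and unit row sums. So for large $L$ the normalized solution of (5.2) is holomorphic in $q$ and converges uniformly. Cauchy's formula now gives (5.1) with derivatives.

In the remaining steps $q=\frac12$, and $\rho\to0$. The implied constants depend only on $\Gamma$ and $\Lambda$.

**Step 2: Following an extra packet.** We use the second-class particle coupling. Run two copies of the day or night chain with the same inputs, starting just after a service from contents $Q$ and $Q+e_a$. They differ by one extra packet at $a$.

Suppose that the larger copy serves $a$ while $a$ is empty in the smaller one. The smaller copy then serves another user $b$, and the extra packet *moves* to $b$. It *ends* at $b$ if it overflows there, or if $b$ is a user that is never empty. Let $\ell_Q(a,b)$ be the probability that it ends at $b$. Summing over its moves shows that the expected excess of services to $b$ in the larger copy is $I_{\{a=b\}}-\ell_Q(a,b)$.

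Let $\kappa_k(Q)$ be the probability that, in state $Q$, both members of pair $k$ are nonempty, pick their tie rung, and outrank all other nonempty users. The perturbation formula for finite chains [12] expresses the derivative of a stationary mean through the total future effect of changing one transition. Here it reads, for $r=0,1$,

$$\frac{\partial s^r_b}{\partial q_k}=\sum_Q\pi^r(Q)\,\kappa_k(Q)\,[\ell_{Q'}(k+,b)-\ell_{Q'}(k-,b)],\qquad Q'=Q-e_{k+}-e_{k-}.\tag{5.3}$$

To see the bracket, note that a win for $k+$ gives it one service and leaves an extra packet at $k-$. A win for $k-$ does the reverse.

**Step 3: The day chain.** Let $Y$ be the number of visible packets plus the number of empty hidden queues. If $Y>0$, it decreases in one slot with probability bounded below, since visible users are never off. It increases by $l$ or more with probability $O(\rho^l)$. Balancing the flow across successive levels of $Y$ gives

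$$\pi^0\{Y=l\}=O(\rho^l).\tag{5.4}$$

From level $l$, an overflow at a visible user requires at least $9-l$ visible arrivals. So the loss rate of such a user $b$ is $O(\rho^9)$.

Its derivatives obey the same bound. Each transition probability, and each expected one-slot loss, is affine and nonnegative for $q_k\in[0,1]$. Its logarithmic derivative at $1/2$ is therefore at most $2$ in absolute value. By the Markov chain tree theorem [2], $\pi^0(Q)$ is proportional to a sum of products of transition probabilities, taken over spanning trees rooted at $Q$. So it too has bounded logarithmic derivatives. Thus

$$s^0_b=\omega_b\rho+O(\rho^9),\qquad \partial s_b^0/\partial q_k=O(\rho^9),\qquad b\text{ visible}.\tag{5.5}$$

For a hidden user $b$, (5.4) gives $s^0_b=\omega_b\rho+O(\rho^2)$.

Now apply (5.3) to a visible pair $j$ and a hidden user $b$. For visible $a$ we have $\ell_Q(a,b)=O(\rho)$ for all $Q$. This is because the extra packet leaves the visible queues within a bounded expected time, and can move to a hidden user only when one is on.

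Let $Q^*$ have one packet at each of $j\pm$, the other visible queues empty, and all hidden queues full. Every other state with $\kappa_j>0$ has $Y\ge3$, and these states contribute $O(\rho^4)$. By (5.4), the flow into $Q^*$ from states with $Y>0$ is $O(\rho^3)$. Hence

$$\pi^0(Q^*)=\omega_{j+}\omega_{j-}\rho^2+O(\rho^3),\qquad \kappa_j(Q^*)=(n+1)^{-2}+O(\rho).$$

For the corresponding $Q'$ and for $a=j\pm$,

$$\ell_{Q'}(a,b)=P\{b\text{ is on and }a\text{ picks a higher rung}\}+O(\rho^2).\tag{5.6}$$

Indeed, on this event the packet moves to $b$ in the next slot, unless a visible arrival or a second hidden user intervenes. It then overflows at $b$ with probability $1-O(\rho)$. Any other way of ending at $b$ requires two separate events, each of conditional probability $O(\rho)$.

Take the differences of (5.6) over $a=j\pm$ and $b=i\pm$. Pairs of rungs that are not in a common cell cancel, since $j+$ and $j-$ put equal mass in every cell and on their tie rung. The upper cell $(i,j)$ contributes $O(\rho^3)$. In the lower cell, the order $j+,i+,j-,i-$ gives the signed count $1-1+1=1$, and the interchanged order gives $-1$. Therefore

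$$\frac{\partial(\mathcal Ds^0)_i}{\partial q_j}=c_1\,\omega_{j+}\omega_{j-}\,\rho^3\,\Gamma_{ij}+O(\rho^4),\qquad c_1=\frac{c}{(n+1)^3}.\tag{5.7}$$

**Step 4: The night chain.** No rung below the blocker is served, so this chain does not depend on the visible parameters $q_j$.

A visible user is served at rate at most $\rho^2$, and accepts packets at a rate of order $\rho$ when it is not full. For a hidden user the corresponding orders are $\rho$ and $1$. So all buffers are full with probability $1-O(\rho)$, and

$$s_b^1=\rho^2+O(\rho^3),\qquad b\text{ visible}.\tag{5.8}$$

An extra packet at a hidden user overflows with probability $1-e^{-1}$ in each slot. It moves with probability $O(\rho)$, moves to another hidden user with probability $O(\rho^2)$, and moves to a visible user with probability $O(\rho^3)$. In particular, $\ell_Q(a,b)=O(\rho^3)$ for hidden $a$, visible $b$ and all $Q$.

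Since $\kappa_i\le c^2\rho^2$, the states that are not full contribute $O(\rho^6)$ to (5.3) for visible $b$. In the full state, $\kappa_i=c^2\rho^2+O(\rho^3)$. Starting from the corresponding $Q'$, consider the event that the packet is still at $a=i\pm$ in the $l$th following slot, with all visible buffers full. It has probability $e^{-l}(1-O(l\rho))$. Once the packet moves to a full visible buffer, it overflows there with probability $1-O(\rho)$. Summing over $l\ge1$ gives

$$\ell_{Q'}(a,b)=\frac{P\{b\text{ picks an upper rung and }a\text{ a higher one}\}}{e-1}+O(\rho^4).$$

On taking both pair differences, only the upper cell $(i,j)$ remains, as in Step 3. Thus

$$\frac{\partial(\mathcal Ds^1)_j}{\partial q_i}=c_2\,\rho^5\Lambda_{ji}+O(\rho^6),\qquad c_2=\frac{c^3}{n(e-1)}.\tag{5.9}$$

Also $\chi=1-O(\rho)$, and (5.3) gives $\partial\chi/\partial q_i=O(\rho^3)$. Consequently

$$\nu=\beta+O(\rho^2),\qquad \partial\nu/\partial q_i=O(\rho^4),\qquad \partial\nu/\partial q_j=0.\tag{5.10}$$

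**Step 5: Combining the two chains.** The estimates above give $s_a^\infty=\omega_a\rho+O(\rho^2)$ for every user outside the background. The background users divide the remainder in proportion to their $\omega_a$. Hence $\Phi_a(s^\infty)=\omega_a+O(\rho)$.

Suppose that $\omega$ is balanced for $s^\infty$. Then every $\omega_a$ is $1+O(\rho)$. Moreover $(\mathcal Ds^\infty)_j=0$, so (5.8) gives

$$(\mathcal Ds^1-\mathcal Ds^0)_j=(\mathcal Ds^1)_j/(1-\nu)=O(\rho^3).$$

The variation of $\nu$ therefore contributes only $O(\rho^7)$ to the visible rows of $\mathcal D\,\partial s^\infty/\partial q$. From (5.5), (5.7), (5.9), (5.10) and $\kappa_i=O(\rho^2)$, we obtain

$$\mathcal D\frac{\partial s^\infty}{\partial q}=\begin{pmatrix}O(\rho^9)&c_2\rho^6(\Lambda+O(\rho))\\ c_1\rho^3(\Gamma+O(\rho))&O(\rho^2)\end{pmatrix}.$$

Take $D_1=\operatorname{diag}(\rho^{-5}I_m,\ I_n)$ and $D_2=\operatorname{diag}(c_1^{-1}\rho^{-3}I_m,\ c_2^{-1}\rho^{-1}I_n)$. The error in (b) is then $O(\rho)$ for $s^\infty$.

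Fix $N$ so large that (a) and (b) hold for $s^\infty$ with half the allowed errors. As $L\to\infty$, any limit of balanced parameters is balanced for $s^\infty$. By Step 1 and the compactness of $\Omega$, both assertions hold for all large $L$. ■

## 6 Independent Channels: Proof of Theorem 2.3

Take $\Gamma,\Lambda,\varphi$ from Lemma 4.1. Choose $\delta_1$ so that its conclusion survives any change of size less than $\delta_1$ in the matrix of (4.2). Apply Lemma 5.1 to $-\Gamma$ and $-\Lambda$, and fix the resulting $N,L,D_1,D_2$. Put

$$y^*=d+1/N,\qquad f(z)=y^*D_2\,\varphi(D_1z).$$

Each $f_k$ is a sigmoid. Denote its parameters in (4.1) by $K_k,\lambda_k,\mu_k$.

We now let $\Delta\to0$, with $\eta=\Delta^2$. Implied constants may depend on everything fixed so far, but not on $\Delta$ or $\omega$. Write $h$ for $\bar h$ or $\bar g$, according to the chosen recursion.

**The rates.** Keep the buffers, arrivals and rung probabilities of Section 5. Number the rungs $1,2,\dots$ from the bottom. A user who picks rung $l$ gets the rate $\exp(l\Delta+\text{noise})$. The noises are independent and distributed as $\eta\zeta$, except on the tie rung of a pair $k$:

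- the noise of $k-$ is $\eta\lambda_k\zeta$;
- with probability $\eta K_k$, the noise of $k+$ is $\eta\lambda_k(\zeta-\mu_k)$;
- otherwise, the noise of $k+$ is $\pm\Delta/4+\eta\zeta$, with the two signs equally likely.

The rates are independent, have smooth densities, and lie in $[1,1+C\Delta]$ for a constant $C$.

Let $\mathcal N$ be the set where $|\log(y_a/y_b)|<\Delta/8$ for all $a,b$. On $\mathcal N$, the rule (1.1) respects the order of the rungs. On a tie rung, $k+$ ranks higher with probability

$$q_k(\theta)=\frac12-\eta K_k\,\sigma\!\left(\frac{\log(y_{k+}/y_{k-})}{\eta\lambda_k}+\mu_k\right).\tag{6.1}$$

So the rankings have exactly the law of those in the packet model with parameter $q(\theta)$. The Lipschitz constant of $q(\cdot)$ is $O(1)$.

To check (A2.2), suppose that $y_a\le de^{\Delta/8}$. Then $a$ outranks every user on a lower rung, whatever the other components of $\theta$. After a refill, the following event has probability bounded below: for $1+\sum_bB_b$ slots, only background users receive data, and $a$ picks a higher rung than every other background user. Until $a$ is served, each such slot reduces $\lceil Q_b\rceil$ for some user $b$ outside the background. So $a$ is served during this period, and the system is admissible.

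**Comparison with the packet model.** We claim that, on $\mathcal N$,

$$h(\theta)-s(q(\theta),\omega)=O(\Delta)\quad\text{in }C^1.\tag{6.2}$$

Run the fixed-$\theta$ process and the packet model with the same arrivals and rankings, from one refill to the next. The length $\tau$ of this cycle is geometric and independent of the rates. Its moments are bounded uniformly in $\Delta$ and $\omega$. Let $J_a(\theta)$ be the credit to user $a$ in the cycle, minus its number of services in the packet model.

Suppose first that $C\Delta\tau<1$. By induction, after $l$ slots each real queue is at most the corresponding packet queue, and falls short of it by at most $C\Delta l$. So the same queues are nonempty and the same users are served. Each credit is within $C\Delta\tau$ of one. If instead $C\Delta\tau\ge1$, use the bound $|J_a|\le2\tau$. In both cases,

$$|J_a(\theta)|\le2C\Delta\tau^2.$$

Furthermore, $J_a(\theta)=J_a(\theta')$ unless some ranking in the cycle differs between $\theta$ and $\theta'$. Given $\tau$, that has probability at most $\tau\sum_k|q_k(\theta)-q_k(\theta')|$. By the renewal-reward theorem, the left side of (6.2) is $EJ(\theta)/E\tau$. So its size and its Lipschitz constant are both $O(\Delta)$. It is $C^1$ by Theorem 2.1, and (6.2) follows.

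**The choice of $\omega$.** Let $h^\Delta(\omega)$ be the value of $h$ at $x=0$. The cycle representation shows that it is continuous in $\omega$. By (6.1), (6.2) and Lemma 5.1(a), for small $\Delta$ the map

$$\omega\longmapsto \mathbf 1+\omega-\Phi(h^\Delta(\omega))$$

takes $\Omega$ into itself. By Brouwer's theorem it has a fixed point $\omega^\Delta$, which we use as the parameter of the system.

All coordinates of $\theta^\Delta=h^\Delta(\omega^\Delta)$ are then equal. Thus $x(\theta^\Delta)=0$, and $\theta^\Delta$ is an equilibrium. Along a subsequence, $\omega^\Delta$ tends to a balanced parameter $\omega^*$, and the common value $y^\Delta=d+\theta_a^\Delta$ tends to $y^*$.

**The limit field.** Make the affine change of variables $\theta=\theta^\Delta+\eta y^\Delta\vartheta$. Since $\eta=\Delta^2$, any bounded set of $\vartheta$ corresponds to a subset of $\mathcal N$ for small $\Delta$. By (6.1),

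$$[q(\theta)-q(\theta^\Delta)]/\eta\longrightarrow-f(\mathcal D\vartheta)$$

in $C^1$ on compact sets. By (6.2), the mean ODE in the new variables converges, in the same sense, to

$$\dot\vartheta=-\vartheta-VD_2\,\varphi(D_1\mathcal D\vartheta),\qquad V=\frac{\partial s}{\partial q}\left(\tfrac12,\omega^*\right).\tag{6.3}$$

The vector $z=D_1\mathcal D\vartheta$ satisfies the closed equation

$$\dot z=-z-D_1\mathcal DVD_2\,\varphi(z).$$

By Lemma 5.1(b), the matrix $-D_1\mathcal DVD_2$ is within $\delta_1$ of the one in (4.2). So this equation reproduces $X$ within $\delta$, with $\alpha'<1$.

Since $\mathcal D$ is onto, $z$ can be completed to a linear coordinate system. The remaining coordinates satisfy an equation of the form (E2). Hence (6.3) reproduces $X$ within $\delta$. By openness, so does the mean ODE for all small $\Delta$ in the subsequence. Taking also $C\Delta\le\delta$ completes the proof. ■

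**Comments on the scope.** The estimate (6.2) holds for both $\bar h$ and $\bar g$. So near the attractor, the credited and delivered throughputs differ by an arbitrarily small amount.

The attractor has diameter $O(\Delta^2)$, and the number of users and one buffer are large. Theorem 2.3 therefore rules out a general convergence theorem for (1.4) and (1.5) with independent inputs, but gives no useful lower bound on the size of the oscillations. For (1.3) with independent inputs, we have proved nonuniqueness and nonoptimality only. The constructions do not decide whether the equilibrium is unique for particular fading laws, such as Rayleigh fading.

## References

[1] R. Agrawal and V. Subramanian. Optimality of certain channel aware scheduling policies. In *Proc. 40th Allerton Conf. on Communication, Control, and Computing*, 2002.

[2] V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statist. Probab. Lett.*, 8:189–192, 1989.

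[3] G.P. Andrade, R. Frongillo, and G. Piliouras. Learning in matrix games can be arbitrarily complex. arXiv:2103.03405, 2021.

[4] M. Andrews. Instability of the proportional fair scheduling algorithm for HDR. *IEEE Trans. Wireless Commun.*, 3:1422–1426, 2004.

[5] N. Fenichel. Persistence and smoothness of invariant manifolds for flows. *Indiana Univ. Math. J.*, 21:193–226, 1971.

[6] K. Funahashi and Y. Nakamura. Approximation of dynamical systems by continuous time recurrent neural networks. *Neural Networks*, 6:801–806, 1993.

[7] M.W. Hirsch, C.C. Pugh, and M. Shub. *Invariant Manifolds*. Lecture Notes in Mathematics, Vol. 583. Springer-Verlag, Berlin, 1977.

[8] K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 4:251–257, 1991.

[9] H.J. Kushner and P.A. Whiting. Convergence of proportional-fair sharing algorithms under general conditions. *IEEE Trans. Wireless Commun.*, 3:1250–1259, 2004. Statements and numbering are cited from the revision of February 2003.

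[10] F. Liu, J. Riihijärvi, and M. Petrova. Analysis of proportional fair scheduling under bursty on-off traffic. arXiv:1701.05792, 2017.

[11] R.V. Plykin. Sources and sinks of A-diffeomorphisms of surfaces. *Math. USSR Sbornik*, 23:233–253, 1974.

[12] P.J. Schweitzer. Perturbation theory and finite Markov chains. *J. Appl. Probab.*, 5:401–413, 1968.

[13] S. Smale. On the differential equations of species in competition. *J. Math. Biol.*, 3:5–7, 1976.

[14] A.L. Stolyar. On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation. *Oper. Res.*, 53:12–25, 2005.

[15] S.A. Vakulenko. Dissipative systems generating any structurally stable chaos. *Adv. Differential Equations*, 5:1139–1178, 2000.
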